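# Deep ReLU Matrix Decomposition Is Provably Tractable for Random Expansive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU matrix decomposition writes a nonnegative data matrix as the positive part of a low-rank matrix. This amounts to fitting a one-layer ReLU generator together with its latent codes. Guarantees for this problem, and for learning dense ReLU generators from their outputs, have been limited to one layer. With one hidden layer, the worst case is already hard for statistical query algorithms. We solve the multi-layer problem for random networks. Consider a generator of any fixed depth with Gaussian weights, centered pre-activations, and widths that grow by large constant factors. We give a polynomial-time algorithm that sees only polynomially many outputs and recovers all hidden pre-activations, weights and latent codes, up to unavoidable symmetries. Recovery is exact in the following sense: the sample size does not depend on the accuracy $\varepsilon$, and the running time is polynomial in $\log(1/\varepsilon)$.

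## 1 Introduction

Saul [18] observed that a sparse nonnegative matrix $X$ of high rank can often be approximated by $\sigma(WZ)$, where $WZ$ has low rank and $\sigma$ is the entrywise ReLU. The zeros of $X$ hide negative entries, and a good choice of these entries lowers the rank. In the language of generative models, $W$ is a one-layer generator and the columns of $Z$ are latent codes.

The one-layer problem has been studied as matrix factorization [19], as matrix completion with entry-dependent sampling [13, 16], and as distribution learning [23]. Generators used in practice are deep, however, and the corresponding problem is to recover all factors of
$$X=\sigma\big(W_L\,\sigma(\cdots\sigma(W_1Z)\cdots)+b_L\mathbf 1^T\big)$$
from $X$ alone. Wu, Dimakis and Sanghavi [23] learned one layer and left two layers as an open problem. Chen, Li and Li [7] then showed that, for worst-case weights, one hidden layer defeats every polynomial-time statistical query algorithm. This leaves the average case. Random expansive networks are the standard model for generative priors [11], but the algorithms analyzed in that model are given the weights.

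Our main result (Section 4) is that such networks, with centered pre-activations, can be recovered in polynomial time at every fixed depth. The algorithm sees neither the inputs nor any hidden layer. The weights are dense, and each unit is active about half of the time. To our knowledge, no polynomial-time guarantee of this kind was known even for two layers.

The algorithm removes one layer at a time. It first restores the negative entries erased by the ReLU, which reveals the linear span of the units below. It then finds the individual units inside that span. Both tasks are complicated by the fact that a hidden layer is non-Gaussian and lies on a set of much smaller dimension than its width. We handle this by averaging over the weights of a single unit. The correlations we need then depend on the previous layer only through the angle between two samples.

## 2 Related work

Earlier work falls into three groups: *(i)* recovering a low-rank matrix from its positive entries, *(ii)* inverting a known generator, and *(iii)* learning an unknown generator.

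In the first group, the classical theory of matrix completion [6] does not apply, because the observed positions depend on the matrix. Algorithms and experiments are given in [16, 18, 19], and statistical error bounds in [15]. For positive semidefinite matrices with a Gaussian factor of logarithmic rank, [13] proves uniqueness and local strong convexity. Consistency under value-dependent sampling is studied in [4]. None of these works treats more than one ReLU layer.

In the second group, [11] recovers the input of a deep expansive Gaussian network with known weights. Constant expansion is shown to suffice in [9], and [12] inverts the layers one at a time.

The third group is closest to our result. For $\sigma(Wz+b)$ with Gaussian $z$ and $b\ge0$, [23] estimates $WW^T$ and $b$. Generators with polynomial activations are learned in a smoothed setting in [8]. For deep models, [2] learns random threshold networks layer by layer, assuming sparse weights and sparse activations. The hierarchical ReLU generators of [1] have sparse activations, and the learner also sees a lower-resolution output for each layer. We need neither sparsity nor intermediate observations.

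Several of our tools are borrowed:

- The Hermite formula for pairs of inputs is the dual activation identity of [5].
- Alternating projections were used for ReLU decomposition in [18, 19], and the tangent-space viewpoint comes from [6].
- Cumulants are classical in independent component analysis [10], and random contractions of tensors are used as in [14].
- Rounding by $\ell_1$ minimization follows [3, 20].

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_j(\cdot)$ for the $j$-th singular value. For a matrix $T$, the symbol $|T|$ denotes the entrywise absolute value. Let $\Pi_m=I_m-\mathbf 1\mathbf 1^T/m$. For $g\sim\mathcal N(0,1)$, set
$$\mu=\mathbb E\sigma(g)=(2\pi)^{-1/2},\qquad \nu^2=\operatorname{Var}\sigma(g)=\tfrac12-\mu^2 .$$
For functions of the latent vector, $\mathbb E$ and the $L^p$ norm $\|\cdot\|_p$ are taken with the weights fixed. The average over the samples is $\widehat{\mathbb E}$.

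**Random expansive generators.**

**Definition 1.** Let $k=d_0<d_1<\dots<d_L$, and let $W_l\in\mathbb R^{d_l\times d_{l-1}}$ have independent $\mathcal N(0,1)$ entries. For $z\sim\mathcal N(0,I_k)$, put $h_0=z/\sqrt k$ and
$$t_l=W_lh_{l-1},\qquad x_l=\sigma(t_l),\qquad h_l=\frac{x_l-\mathbb Ex_l}{(\mathbb E|x_l-\mathbb Ex_l|^2)^{1/2}} .$$
The generator is $G(z)=x_L$.

This is an ordinary ReLU network whose biases center the pre-activations, as in mean-only batch normalization [17]. By homogeneity, the scalar denominators only rescale the output.

**Deep ReLU decomposition.** Draw independent codes $z_1,\dots,z_N$. Let $Z,T_l,X_l,H_l$ have columns $z_j,t_l(z_j),x_l(z_j),h_l(z_j)$. Only $X_L$ is observed. Permuting or positively rescaling hidden units can be compensated in the next layer, so the goal is the following.

**Definition 2.** An *$\varepsilon$-decomposition* of $X_L$ is a list $\widetilde T_1,\dots,\widetilde T_L$ with
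$$\|\widetilde T_l-P_lD_lT_l\|_F\le\varepsilon\quad\text{for all }l.$$
Here the $P_l$ are permutation matrices, the $D_l$ are diagonal with entries in $[\frac12,2]$, and $P_L=D_L=I$.

**Conventions.** We fix a bound $\Gamma$ on $d_L/k$ and an integer $\omega\ge10$, set $N=k^\omega$, and let $k\to\infty$. "Whp" means with probability $1-o(1)$. Constants in $O(\cdot)$ and $\lesssim$, and those called $c$ or $C$, may depend on $\Gamma$ and $\omega$. The numbered constants $c_0,c_1,c_2,C_0,C_1$ are absolute. Algorithms use real arithmetic. Singular value decompositions and convex programs are solved to accuracy $\delta$ in time polynomial in their size and $\log(1/\delta)$.

## 4 Tractability of deep ReLU decomposition

The proof of the following theorem is outlined in Section 4.1 and given in Appendix A.

**Theorem 3.** There is an absolute constant $C_0$ such that, for every $\Gamma$ and $\omega\ge10$, some randomized algorithm has the following property. Suppose that
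$$C_0\,d_{l-1}\le d_l\le\Gamma k\qquad\text{for } l=1,\dots,L.$$
Given $X_L$, the widths and $\varepsilon\in(0,\frac12)$, the algorithm runs in time $k^{O(1)}\operatorname{polylog}(1/\varepsilon)$ and whp returns an $\varepsilon$-decomposition.

**Corollary 4.** Within the same time bound, one can whp compute a ReLU network $\widetilde G$ with the same widths and codes $\tilde z_j$ such that
$$|\widetilde G(z)-G(Rz)|\le\varepsilon(1+|z|)\ \text{ for all }z\in\mathbb R^k,\qquad |R\tilde z_j-z_j|\le\varepsilon\ \text{ for all }j,$$
for a matrix $R$ with $\|RR^T-I\|\lesssim\sqrt{k/N}$. In particular, the output laws of $\widetilde G$ and $G$ are at Wasserstein distance $O(k/\sqrt N+\varepsilon\sqrt k)$.

Thus the only statistical error is the choice of coordinates $R$ in the latent space. The required expansion $C_0$ does not depend on the depth, and any fixed depth is covered by taking $\Gamma$ large enough. The exponent of the running time does depend on $\Gamma$.

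The result also holds, up to permuting and rescaling the units of layer $L$, if we observe $AX_L$ for an unknown injective $A$ with singular values in $[k^{-C},k^C]$. One simply starts at Step 3 below. For $L=1$, this is the two-layer architecture of [23], with a random expansive first layer and no bias.

### 4.1 Proof sketch for Theorem 3

We consider one layer and drop its index. Its input is $h\in\mathbb R^d$, its weights are $W\in\mathbb R^{n\times d}$ with rows $w_i$, and $t=Wh$, $x=\sigma(t)$. The sample matrices are $H,T,X$. We write $\hat h=h/|h|$ (any unit vector if $h=0$) and $\hat t_i=w_i\cdot\hat h$.

**Step 1: an invariant of the layers.**

**Definition 5.** The input $h$ is *regular* if $\mathbb Eh=0$, $\mathbb E|h|^2=1$, the map $z\mapsto h(z)$ is $O(k^{-1/2})$-Lipschitz, and $\Sigma_h:=\mathbb Ehh^T\succeq (c_0/d)I$.

Two independent copies of a regular vector are nearly orthogonal. Hence a high-degree function of one unit is nearly uncorrelated with anything that does not involve its weights.

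**Lemma 6.** Let $h$ be regular, and let $F$ be orthogonal in $L^2(\mathcal N(0,1))$ to all polynomials of degree less than a fixed $m$. Let $Q(z)$ be a vector-valued function that does not depend on $w\sim\mathcal N(0,I_d)$. Then
$$\mathbb E_w\big|\mathbb E[F(w\cdot\hat h)\,Q]\big|^2\lesssim k^{-m/2}\,\mathbb E F(g)^2\,\|\mathbb EQQ^T\|_F .$$

**Lemma 7.** If $h$ is regular, then whp $\Sigma_x:=\operatorname{Cov}(x)\succeq c_0I$ and the input of the next layer is regular.

The vector $h_0$ is regular and $L=O(1)$, so whp every layer has a regular input. We assume this from now on.

**Step 2: restoring the negative entries.** Hidden layers will be known only up to row scalings. We therefore work with $DX=\sigma(DT)$, where $D$ is diagonal, may depend on the data, and satisfies $\|D-I\|=o(1)$. Let $\Omega$ be the support of $X$, and let $\mathcal P(M)=\Pi_nM\Pi_N$.

Since $2X=T+|T|$, the next lemma shows that $2\mathcal P(DX)$ approximates $\mathcal P(DT)$ in operator norm.

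**Lemma 8.** Whp, $\|\mathcal P(D|T|)\|\le0.8\sqrt N$ and $s_d(\mathcal P(DT))\ge c_1\sqrt{nN/d}$.

Let $\mathcal T$ be the space of matrices $V^1+V^2$, where the rows of $V^1$ lie in the span of $\mathbf 1^T$ and the rows of $H$, and the columns of $V^2$ lie in the column span of $[\mathbf 1,DW]$. Write $V_\Omega$ for $V$ with the entries outside $\Omega$ set to zero.

**Lemma 9.** Whp, $\|V_\Omega\|_F\ge c_2\|V\|_F$ for all $V\in\mathcal T$.

Suppose we hold a matrix $Y$ with support $\Omega$ and $\|Y-DX\|_F\le\delta\le1$. Define the convex set
$$\mathcal C=\{M:\ M_\Omega=Y,\ \ \|\mathcal P(M-2Y)\|\le\sqrt N\}.$$
With $[\,\cdot\,]_d$ denoting the best rank-$d$ approximation, start from any $M_0\in\mathcal C$ and iterate
$$M_{j+1}=\arg\min_{M\in\mathcal C}\big\|\mathcal P(M)-[\mathcal P(M_j)]_d\big\|_F .$$

**Lemma 10.** Whp, $\|M_j-DT\|_F\lesssim\delta$ after $O(\log(k/\delta))$ iterations.

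**Step 3: separating the units.** Completing the layer above $x$ reveals the row space of $X\Pi_N$. Thus, up to a common rotation, we know the samples $\tilde y_j$ obtained by centering and whitening the columns of $X$. Their population version is $y=\Sigma_x^{-1/2}(x-\mathbb Ex)$.

Let $v_i$ be the unit vector for which $v_i\cdot y$ is the standardized unit $x_i$. Let $\kappa_3,\kappa_4$ be the cumulant tensors of $y$. We call a symmetric tensor $\kappa$ *$B$-bounded* if $\|\kappa(u,\cdot,\dots,\cdot)\|_F\le B|u|$ for all $u$.

The units are dependent, so we cannot rely on an orthogonal decomposition of these tensors. Instead, each $v_i$ satisfies an approximate fixed-point equation.

**Lemma 11.** There are absolute constants $\alpha,\beta$ such that, whp, $\kappa_3$ and $\kappa_4$ are $O(1)$-bounded and
$$\max_i\big|v_i-\alpha\,\kappa_3(v_i,v_i,\cdot)-\beta\,\kappa_4(v_i,v_i,v_i,\cdot)\big|=o(1).$$
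The same holds for the empirical cumulants of the $\tilde y_j$.

The two tensor terms can be guessed from a short list without knowing $v_i$.

**Lemma 12.** Fix $B,\eta>0$, and let $\kappa$ be a $B$-bounded symmetric tensor of order $3$ or $4$ on $\mathbb R^n$. In time $n^{O_{B,\eta}(1)}$ one can sample a list of vectors with the following property. For each fixed unit vector $v$, with probability at least $1-e^{-n}$, some vector in the list is within $6\eta$ of $\kappa(v,\dots,v,\cdot)$.

Given a unit candidate $v$, let $S=\{j:\mu+\nu\,v\cdot\tilde y_j\le\sqrt\eta\}$ and solve
$$\min_{a,b}\ \frac1N\sum_{j\in S}|a\cdot\tilde y_j+b|\qquad\text{subject to}\quad a\cdot v=1. \tag{1}$$

**Lemma 13.** There are $\eta,c>0$ such that, whp, the following holds for all $i$ and all unit $v$ with $|v-v_i|\le\eta$. The minimizer of (1) is unique, and $(a\cdot\tilde y_j+b)_j$ is a positive multiple of row $i$ of $X$. A feasible point at distance $\lambda$ from the minimizer has an objective value larger by at least $c\lambda$.

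Finally, false candidates must be discarded. A true unit vanishes on about half of the samples, and no combination of several units does.

**Lemma 14.** Whp, the following holds for all $a\in\mathbb R^n$ and $b\in\mathbb R$. If $|a\cdot x(z_j)+b|\le1$ for at least $0.4N$ samples, then at most one coordinate of $a$ exceeds $k^7$ in absolute value.

Steps 2 and 3 lose only a polynomial factor in precision. Alternating them from the output to the input proves Theorem 3.

## 5 Conclusion

The outputs of a deep random expansive ReLU generator with centered pre-activations determine its hidden layers, and these can be computed in polynomial time. The dependence between hidden units is controlled by pairs of samples, and the units are located through their third and fourth cumulants.

Three questions remain: *(i)* whether the exponent of the running time can be made independent of $\Gamma$, and the sample size brought close to linear; *(ii)* whether constant-level output noise can be tolerated; and *(iii)* whether the centering can be removed (see Appendix B).

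## References

[1] Z. Allen-Zhu, Y. Li. Forward super-resolution: how can GANs learn hierarchical generative models for real-world distributions. ICLR, 2023.

[2] S. Arora, A. Bhaskara, R. Ge, T. Ma. Provable bounds for learning some deep representations. ICML, 2014.

[3] B. Barak, J. Kelner, D. Steurer. Rounding sum-of-squares relaxations. STOC, 2014.

[4] S. Bhattacharya, S. Chatterjee. Matrix completion with data-dependent missingness probabilities. IEEE Trans. Inf. Theory, 2022.

[5] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.

[6] E. Candès, B. Recht. Exact matrix completion via convex optimization. Found. Comput. Math., 2009.

[7] S. Chen, J. Li, Y. Li. Learning (very) simple generative models is hard. NeurIPS, 2022.

[8] S. Chen, J. Li, Y. Li, A. Zhang. Learning polynomial transformations via generalized tensor decompositions. STOC, 2023.

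[9] C. Daskalakis, D. Rohatgi, M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. NeurIPS, 2020.

[10] A. Frieze, M. Jerrum, R. Kannan. Learning linear transformations. FOCS, 1996.

[11] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. COLT, 2018.

[12] Q. Lei, A. Jalal, I. Dhillon, A. Dimakis. Inverting deep generative models, one layer at a time. NeurIPS, 2019.

[13] H. Liu, P. Wang, L. Huang, Q. Qu, L. Balzano. Symmetric matrix completion with ReLU sampling. ICML, 2024.

[14] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.

[15] A. Mazumdar, A. S. Rawat. Representation learning and recovery in the ReLU model. Preprint, 2018.

[16] R. Naik, N. Trivedi, D. A. Tarzanagh, L. Balzano. Truncated matrix completion: an empirical study. arXiv:2504.09873.

[17] T. Salimans, D. Kingma. Weight normalization: a simple reparameterization to accelerate training of deep neural networks. NeurIPS, 2016.

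[18] L. Saul. A nonlinear matrix decomposition for mining the zeros of sparse data. SIAM J. Math. Data Sci., 2022.

[19] G. Seraghiti, A. Awari, A. Vandaele, M. Porcelli, N. Gillis. Accelerated algorithms for nonlinear matrix decomposition with the ReLU function. arXiv:2305.08687.

[20] D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. COLT, 2012.

[21] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] S. Wu, A. Dimakis, S. Sanghavi. Learning distributions generated by one-layer ReLU networks. NeurIPS, 2019.

## A Proofs

We use Bernstein's inequality, the VC uniform convergence theorem, and the following standard facts (see [21, 22]).

- A $\lambda$-Lipschitz function $\Phi$ of a standard Gaussian vector satisfies $\mathbb P(|\Phi-\mathbb E\Phi|>u)\le2e^{-u^2/2\lambda^2}$. It also satisfies the Poincaré inequality $\operatorname{Var}\Phi\le\mathbb E|\nabla\Phi|^2$.
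- An $m\times p$ standard Gaussian matrix with $m\ge p$ has all singular values in $\sqrt m\pm(\sqrt p+u)$, with probability at least $1-2e^{-u^2/2}$.
- For symmetric $n\times n$ matrices $A_j$ and independent standard Gaussians $g_j$, we have $\mathbb E\|\sum g_jA_j\|\le(2\|\sum A_j^2\|\log 2n)^{1/2}$.

### A.1 Basic estimates and Step 1

We condition on the earlier layers and assume that $h$ is regular. Primes denote independent copies. Gaussian concentration gives $\mathbb P(||h|-1|>\frac12)\le2e^{-ck}$ and, for each fixed $p$,
$$\|u\cdot h\|_p+\|u\cdot\hat h\|_p\lesssim\frac{|u|}{\sqrt k},\qquad \big\||h|-1\big\|_p\lesssim\frac1{\sqrt k},\qquad \|\hat h\cdot\hat h'\|_p\lesssim\frac1{\sqrt k}. \tag{2}$$
The bound on $u\cdot\hat h$ follows by splitting on the event $|h|\ge\frac12$. The last bound follows by conditioning on $h'$.

For $C_0$ large, whp
$$\|W\|\le3\sqrt n,\qquad \max_i|w_i|^2\le2d,\qquad s_{\min}([\mathbf 1,W])^2\ge n/2. \tag{3}$$
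On this event, $t$ and $x$ are $O(1)$-Lipschitz functions of $z$.

For a fixed Lipschitz $\Phi$, the map $w\mapsto\mathbb E\Phi(w\cdot\hat h)$ has mean $\mathbb E\Phi(g)$ and is $O(k^{-1/2})$-Lipschitz by (2). We apply concentration and a union bound over the units. By (2) and (3), all moments of $t_i$ and $\hat t_i$ are bounded, and $\|t_i-\hat t_i\|_p\lesssim k^{-1/2}$. This gives:

**(G)** Whp, the laws of $t_i$ and $\hat t_i$ converge to $\mathcal N(0,1)$, with all moments, uniformly in $i$. By the VC theorem, the empirical distribution functions of the $t_i$ also converge uniformly.

**Proof of Lemma 6.** Let $F_j$ be the normalized Hermite coefficients of $F$, and let $\rho=\hat h\cdot\hat h'$. Expanding the square, the left side equals
$$\mathbb E\Big[\sum_{j\ge m}F_j^2\rho^j\;Q\cdot Q'\Big]\le\mathbb EF(g)^2\,\|\rho^m\|_2\,\|Q\cdot Q'\|_2 .$$
Now use (2) and $\|Q\cdot Q'\|_2=\|\mathbb EQQ^T\|_F$. ∎

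**A test function.** Fix a smooth $K$, compactly supported in $(0,\infty)$, with $\mathbb E[K(g)p(g)]=\mathbb Ep(g)$ for all polynomials $p$ of degree less than 20. It exists because the 20 moment functionals are linearly independent on such functions. Then $J=K-1$ is bounded, Lipschitz, and orthogonal to these polynomials.

Consider $O(k^2)$ pairs $(i,Q)$, where $Q$ does not depend on $w_i$ and $\mathbb E|Q|^2\lesssim k^2$. Matrices are treated as vectors. Whp, all these pairs satisfy
$$|\mathbb E[J(\pm\hat t_i)Q]|\le k^{-2},\qquad|\widehat{\mathbb E}[J(\pm\hat t_i)Q]|\le2k^{-2}. \tag{4}$$
Indeed, Lemma 6 and Markov's inequality bound the failure probability of the first inequality by $O(k^{-10+2+4})$ per pair. Chebyshev's inequality adds $O(k^6/N)$ per pair for the second. When $Q$ involves the other rows of $W$, we condition on them and restrict to the event that they satisfy the first two bounds in (3).

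Let $\bar w_i=(1,w_i)$. For each fixed $z$, with probability at least $1-e^{-d}$,
$$\Big\|\sum_iJ(\hat t_i)\,\bar w_i\bar w_i^T\Big\|\le C_1\sqrt{nd}. \tag{5}$$
To see this, note that $\mathbb E_w[\bar w_i\bar w_i^T\mid\hat t_i]$ is quadratic in $\hat t_i$, so the summands have mean zero. Their quadratic forms are independent and subexponential with absolute constants. Bernstein's inequality and a $\frac14$-net of the sphere give (5).

**Proof of Lemma 7.** Let $\psi_i=-J(\hat t_i)$. Since $K$ is supported on the positive axis, $\mathbb E[K(g)\sigma(g)]=\mathbb E[K(g)g]=0$. Hence (G) and (4) give $\operatorname{Cov}(\psi_i,x_i)=\mu+o(1)$.

For $i\ne j$, (4) bounds both $|\operatorname{Cov}(\psi_i,x_j)|$ and $|\mathbb E\psi_i\psi_j|$ by $k^{-2}$. Thus, for every $a$,
$$(\mu-o(1))|a|^2\le\operatorname{Cov}(a\cdot\psi,a\cdot x)\le(\|J\|_\infty+o(1))\,|a|\,(a^T\Sigma_xa)^{1/2}.$$
So $\Sigma_x\succeq c_0I$ with $c_0=(\mu/2\|J\|_\infty)^2<1$. By (G), $\operatorname{tr}\Sigma_x=(\nu^2+o(1))n\le n$. Since $x$ is $O(1)$-Lipschitz, the next input is regular. ∎

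The vectors $\Sigma_h^{-1/2}h$ and $y$ are isotropic and $O(1)$-Lipschitz. Their empirical moment tensors of order at most four have mean squared Frobenius error $O(k^4/N)$. This gives:

**(S)** Whp, all these errors are at most $k^{-2}$. In particular, $\widehat{\mathbb E}r^4\lesssim(\widehat{\mathbb E}r^2)^2$ for every affine function $r$ of $x$.

### A.2 Step 2

**Proof of Lemma 8.** By (3), $s_{\min}(\Pi_nDW)\ge\sqrt n/2$. By (S), $s_{\min}(H\Pi_N)^2\ge Nc_0/2d$. This proves the second claim.

For the first claim, let $f_i=|t_i|-2\mu|h|$ and $f_i^\circ=f_i-\mathbb Ef_i$. The $f_i^\circ$ are independent, identically distributed random elements of $L^2(z)$. Let $\mathcal A=\mathbb E_w[f_1^\circ\otimes f_1^\circ]$, so that $\operatorname{tr}\mathcal A\le1$.

We claim that $\|\mathcal A\|\lesssim k^{-2}$. Take a centered $q$ with $\|q\|_2=1$. The function $|g|-2\mu$ has only even Hermite degrees, starting from two. As in the proof of Lemma 6,
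$$\langle q,\mathcal Aq\rangle\le\big\|\mathbb E[q\,|h|\,\hat h\hat h^T]\big\|_F^2+\big\||h||h'|\rho^4\big\|_2 .$$
The second term is $O(k^{-2})$ by (2). The first is at most the supremum of $\operatorname{Var}(h^TAh/|h|)$ over symmetric $A$ with $\|A\|_F=1$. The gradient of $h^TAh/|h|$ in $h$ has norm at most $2|A\hat h|$. By the Poincaré inequality and (2), this variance is $\lesssim k^{-1}\mathbb E|A\hat h|^2\lesssim k^{-2}$, which proves the claim.

Let $\Lambda$ be the off-diagonal part of $\operatorname{Cov}(f)$, so that $\Lambda_{ij}=\langle f_i^\circ,f_j^\circ\rangle$ for $i\neq j$. Sorting closed walks of length four by their coincidences gives
$$\mathbb E_W\operatorname{tr}\Lambda^4\le n^4\operatorname{tr}\mathcal A^4+2n^3\,\mathbb E_W\langle f_1^\circ,\mathcal Af_1^\circ\rangle^2+n^2\,\mathbb E_W\Lambda_{12}^4 .$$
All moments of $\|f_1^\circ\|_2$ are bounded, so the first two terms are $O(k^{-2})$ and $O(k^{-1})$.

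For the third term, $\mathbb E_W\Lambda_{12}^2=\operatorname{tr}\mathcal A^2\lesssim k^{-2}$. Given $w_2$, the quantity $\Lambda_{12}$ has mean zero and is $O(\|f_2^\circ\|_2/\sqrt k)$-Lipschitz in $w_1$, so $\mathbb E_W\Lambda_{12}^6\lesssim k^{-3}$. Cauchy–Schwarz gives $\mathbb E_W\Lambda_{12}^4\lesssim k^{-5/2}$. Hence $\|\Lambda\|=o(1)$ whp.

By (G), $\operatorname{Var}f_i=1-2/\pi+o(1)$. By Chebyshev's inequality, whp the empirical covariance of $f$ has norm at most $0.4$, and $\widehat{\mathbb E}(|h|-1)^2\lesssim1/k$.

The columns of $|T|$ are $f(z_j)+2\mu|h(z_j)|\mathbf 1$. The first part contributes at most $(\sqrt{0.4}+o(1))\sqrt N$ to $\|\mathcal P(D|T|)\|$. The second contributes $O(|\Pi_nD\mathbf 1|\sqrt{N/k})=o(\sqrt N)$. ∎

**Proof of Lemma 9.** Write $V=V^1+V^2$ with the columns of $V^1$ orthogonal to $[\mathbf 1,DW]$. By (3), replacing $DW$ by $W$ in $V^2$ changes $V$ by $o(\|V\|_F)$. So it suffices to treat $D=I$.

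Let $u=(1,\Sigma_h^{-1/2}h)$, with sample values $u_j$. Write $V^1_{ij}=a_i\cdot u_j$ and $V^2_{ij}=\bar w_i\cdot b_j$, again with $V^1$ and $V^2$ orthogonal. By (S) and (3),
$$\|V^1\|_F^2\ge\frac N2\sum_i|a_i|^2,\qquad\|V^2\|_F^2\ge\frac n2\sum_j|b_j|^2 .$$
Put $J_{ij}=J(\hat t_i(z_j))$. We bound the three parts of $\sum J_{ij}V_{ij}^2$.

First, (4) with $Q=uu^T$ gives $|\sum J_{ij}(V^1_{ij})^2|=o(\|V^1\|_F^2)$.

Second, (5) holds whp for all $N$ samples. It gives $|\sum J_{ij}(V^2_{ij})^2|\le2C_1\sqrt{d/n}\,\|V^2\|_F^2$.

Third,
$$\sum_j\Big|\sum_iJ_{ij}(a_i\cdot u_j)\bar w_i\Big|^2=N\sum_{i,i'}(\bar w_i\cdot\bar w_{i'})\;a_i^T\,\widehat{\mathbb E}[J(\hat t_i)J(\hat t_{i'})uu^T]\,a_{i'} .$$
The terms with $i=i'$ sum to at most $6\|J\|_\infty^2Nd\sum|a_i|^2$. By (4) with $Q=J(\hat t_{i'})uu^T$, the other terms sum to $O(Ndnk^{-2})\sum|a_i|^2$, which is of smaller order. Cauchy–Schwarz in $j$ now gives
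$$\Big|\sum J_{ij}V^1_{ij}V^2_{ij}\Big|\le6\|J\|_\infty\sqrt{d/n}\,\|V^1\|_F\|V^2\|_F .$$

For $C_0$ large, these bounds give $|\sum J_{ij}V_{ij}^2|\le\frac12\|V\|_F^2$. Since $1+J_{ij}$ vanishes outside $\Omega$,
$$\tfrac12\|V\|_F^2\le\sum(1+J_{ij})V_{ij}^2\le\|K\|_\infty\|V_\Omega\|_F^2 .\qquad∎$$

**Proof of Lemma 10.** Let $\Theta=\mathcal P(DT)$, which has rank $d$. Let $P_U,P_V$ be the projections onto its column and row spaces, and let
$$\mathcal Q(M)=M-(I-P_U)M(I-P_V).$$
Both the range of $\mathcal Q$ and the kernel of $\mathcal P$ lie in $\mathcal T$.

If $E_\Omega=0$, Lemma 9 shows that $E$ is at distance at least $c_2\|E\|_F$ from $\mathcal T$. So is $\mathcal P(E)$. Therefore
$$\|\mathcal P(E)\|_F\ge c_2\|E\|_F,\qquad\|\mathcal Q\mathcal P(E)\|_F\le\sqrt{1-c_2^2}\,\|\mathcal P(E)\|_F. \tag{6}$$

Let $M^*$ equal $Y$ on $\Omega$ and $DT$ elsewhere. By Lemma 8, $M^*\in\mathcal C$. Put $e_j=\|\mathcal P(M_j-M^*)\|_F$ and $\Delta=\mathcal P(M_j)-\Theta$. Then $\|\Delta\|\le2\sqrt N$.

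Let $\Theta'=[\Theta+\Delta]_d$, with associated projections $P_{U'},P_{V'},\mathcal Q'$. Since $\|\Theta'-\Theta\|\le2\|\Delta\|$, both $\|P_U-P_{U'}\|$ and $\|P_V-P_{V'}\|$ are at most
$$\theta:=\frac{4\sqrt N}{s_d(\Theta)}\le\frac4{c_1}\sqrt{d/n}.$$
The residual of a truncated singular value decomposition is annihilated by $\mathcal Q'$. Using also $\Theta'(I-P_{V'})=0$, we get
$$\Theta'-\Theta=\mathcal Q'(\Delta)-(I-P_{U'})P_U(\Theta-\Theta')(I-P_{V'}).$$
Consequently,
$$(1-\theta)\|\Theta'-\Theta\|_F\le\|\mathcal Q(\Delta)\|_F+2\theta\|\Delta\|_F .$$

Projection onto the convex set $\mathcal P(\mathcal C)$ does not increase the distance to $\mathcal P(M^*)$. With (6), this yields
$$e_{j+1}\le\frac{\sqrt{1-c_2^2}+2\theta}{1-\theta}\,e_j+O(\delta).$$
The constants $c_1,c_2$ do not depend on $C_0$. So for $C_0$ large, the factor is bounded away from one. Since $e_0\le2\sqrt{nN}$, the claim follows from the first inequality in (6).

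Within its affine span, $\mathcal C$ contains a ball of radius $0.1\sqrt N$ around $M^*$, and it has polynomial diameter by (6). Hence the ellipsoid method computes each projection to accuracy $\delta$ in polynomial time. This error is absorbed in the $O(\delta)$ term. ∎

### A.3 Step 3

**Proof of Lemma 11.** *Boundedness.* Since $y$ is isotropic and $O(1)$-Lipschitz, the Poincaré inequality gives $\operatorname{Var}(y^TAy)\lesssim\|A\|_F^2$. As $\langle\kappa_3,u\otimes A\rangle=\operatorname{Cov}(u\cdot y,y^TAy)$, the tensor $\kappa_3$ is $O(1)$-bounded.

For a symmetric 3-tensor $A$, let $p(y)=A(y,y,y)-3\sum_jA(e_j,e_j,y)$. Then $\langle\kappa_4,u\otimes A\rangle=\operatorname{Cov}(u\cdot y,p(y))$. Each partial derivative of $p$ is a centered quadratic form in $y$. Two applications of the Poincaré inequality give $\operatorname{Var}p(y)\lesssim\|A\|_F^2$, so $\kappa_4$ is $O(1)$-bounded.

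*Choice of $\alpha,\beta$.* Let $u=\sigma(g)-\mu$. The first four moments of $\sigma(g)$ are $\mu,\frac12,2\mu,\frac32$. Hence
$$\begin{pmatrix}\mathbb E[g\,u^2]&\mathbb E[g(u^3-3\nu^2u)]\\ \mathbb E[u\,u^2]&\mathbb E[u(u^3-3\nu^2u)]\end{pmatrix}=\begin{pmatrix}\mu&\frac34-3\mu^2\\ \frac\mu2+2\mu^3&\frac34-2\mu^2-6\mu^4\end{pmatrix}.$$
The determinant is $\mu(\frac38-\frac1\pi)\ne0$. So, with $\xi=(\sigma-\mu)/\nu$, there are $\alpha,\beta$ and a constant $\gamma$ for which
$$F=\xi-\alpha\xi^2-\beta(\xi^3-3\xi)-\gamma$$
is orthogonal to $1$, $g$ and $\sigma(g)$.

*The fixed-point equation.* Put $\xi_i=v_i\cdot y$. Then
$$v_i=\mathbb E[\xi_iy],\qquad\kappa_3(v_i,v_i,\cdot)=\mathbb E[\xi_i^2y],\qquad\kappa_4(v_i,v_i,v_i,\cdot)=\mathbb E[(\xi_i^3-3\xi_i)y].$$
By (G), $\|\xi_i-\xi(\hat t_i)\|_6=o(1)$. Since $y$ is isotropic, the vector in the lemma is $\mathbb E[F(\hat t_i)y]+o(1)$. By Lemma 7, it suffices to show that $\operatorname{Cov}(F(\hat t_i),x)$ has norm $o(1)$, uniformly in $i$.

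Its $i$-th coordinate is $o(1)$ by (G) and the choice of $F$. Let $Q$ consist of the other coordinates of $x-\mathbb Ex$. It does not depend on $w_i$, and $\|\mathbb EQQ^T\|\lesssim1$.

Given $\lambda>0$, truncate $F$ and subtract an affine function to obtain a Lipschitz $F_0$, orthogonal to $1$ and $g$, within $\lambda$ of $F$ in Gaussian $L^2$. By (G), replacing $F$ by $F_0$ changes $\mathbb E[F(\hat t_i)Q]$ by $O(\lambda)+o(1)$.

Lemma 6 with $m=2$ gives
$$\mathbb E_{w_i}|\mathbb E[F_0(\hat t_i)Q]|^2\lesssim k^{-1}\sqrt n\lesssim k^{-1/2}.$$
By (2), the norm $|\mathbb E[F_0(\hat t_i)Q]|$ is $O_\lambda(k^{-1/2})$-Lipschitz in $w_i$. By concentration, it is whp $o(1)$ for all $i$. As $\lambda$ is arbitrary, the equation follows.

*Empirical cumulants.* The second moment matrix of $y$ and the tensors $\kappa_3,\kappa_4$ have Frobenius norm $O(\sqrt k)$. By (S), passing to the samples and whitening them changes $\kappa_3,\kappa_4$ by $o(1)$ in Frobenius norm. ∎

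**Proof of Lemma 12.** Let $m$ be the order of $\kappa$. For a tensor $A$ of order $m-2$, write $\kappa(A)$ for the contracted matrix. Draw a standard Gaussian tensor $\Xi$ of order $m-2$, and set
$$M=\kappa(\Xi)/R_0,\qquad R_0=2B\sqrt{2\log2n}/\eta .$$
Let $\mathcal V$ be the span of the eigenvectors of $M$ whose eigenvalues exceed $3\eta$ in absolute value. If $\dim\mathcal V\le B^2/\eta^2$, add to the list an $\eta$-net of the ball of radius $B$ in $\mathcal V$. This net has constant size.

Let $A=v^{\otimes(m-2)}$, and decompose $\Xi=gA+\Xi^\perp$ into independent parts. Boundedness, the Gaussian series inequality and Jensen's inequality give
$$\mathbb E\|\kappa(\Xi^\perp)\|\le\mathbb E\|\kappa(\Xi)\|\le\eta R_0/2 .$$
Hence, with probability at least $\frac12\mathbb P(R_0\le g\le R_0+1)=n^{-O_{B,\eta}(1)}$, we have $\|M-\kappa(A)\|\le2\eta$.

On this event, $\dim\mathcal V\le B^2/\eta^2$ by Weyl's inequality and $\|\kappa(A)\|_F\le B$. Moreover, $\kappa(A)v$ is within $2\eta$ of $Mv$, which is within $3\eta$ of $\mathcal V$. So $\kappa(A)v$ is within $6\eta$ of the net. Polynomially many independent repetitions reduce the failure probability to $e^{-n}$. ∎

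**Proof of Lemma 13.** In this proof, $\|r\|=(\widehat{\mathbb E}r^2)^{1/2}$. Thus $\|a\cdot\tilde y+b\|^2=|a|^2+b^2$. Let $O$ be the set of samples with $x_i=0$.

By (G) and (S), $\|\mu+\nu\,v\cdot\tilde y-x_i\|\le\nu\eta+o(1)\le\eta$. So this difference exceeds $\sqrt\eta$ on at most $\eta N$ samples. By (G), at most $\sqrt\eta N$ samples have $0<x_i\le2\sqrt\eta$. Hence $|S\triangle O|\le2\sqrt\eta N$.

The coefficient vector of $x_i$, as an affine function of $\tilde y$, is $\nu v_i+o(1)$. So a positive multiple $q^*$ of $x_i$ is feasible. Any feasible function is $q^*+r$, where the coefficient vector of $r$ is orthogonal to $v$.

Write $r=\lambda x_i+r_0$, with $r_0$ affine in the other units. The orthogonality gives $|\lambda|\le2\|r_0\|/\nu$, so $\|r\|\lesssim\|r_0\|$.

Apply (4) with $Q=uu^T$, where $u$ lists the constant $1$ and the centered units other than $i$. With Lemma 7 and (S), this gives
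$$\widehat{\mathbb E}[K(-\hat t_i)r_0^2]=(1+o(1))\|r_0\|^2 .$$
The weight $K(-\hat t_i)$ vanishes outside $O$, and $r=r_0$ on $O$. Therefore $\widehat{\mathbb E}[r^2\mathbf 1_O]\gtrsim\|r\|^2$. Hölder's inequality gives
$$\widehat{\mathbb E}[r^2\mathbf 1_O]\le(\widehat{\mathbb E}[|r|\mathbf 1_O])^{2/3}(\widehat{\mathbb E}r^4)^{1/3}.$$
By (S), it follows that $\widehat{\mathbb E}[|r|\mathbf 1_O]\ge2c\|r\|$, with $c$ independent of $\eta$.

Since $q^*=0$ on $O$, the objective at $q^*+r$ exceeds that at $q^*$ by at least
$$\widehat{\mathbb E}[|r|\mathbf 1_O]-\widehat{\mathbb E}[|r|\mathbf 1_{S\triangle O}]\ge(2c-\sqrt2\,\eta^{1/4})\|r\|.$$
Choosing $\eta$ small finishes the proof. ∎

**Proof of Lemma 14.** Let $r(z)=a\cdot x(z)+b$. We call the units of the current layer *top* units. Together with the earlier layers, there are at most $2n$ units. Gradients are taken in $z$.

Call an event *typical* if, whp over the weights, it has probability $1-o(1)$ over the latent variables. By Markov's inequality, it suffices that its joint probability is $1-o(1)$. None of the typical events below depends on $(a,b)$.

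*Part 1: the gradient is often small.* Slabs in $\mathbb R^n$ have VC dimension $O(n)$. So whp the hypothesis implies $\mathbb P(|r(z)|\le1)\ge0.39$.

Let $\zeta$ be an independent copy of $z$. The law of $z+k^{-3}\zeta$ is at total variation distance $o(1)$ from that of $z$. Typically, all pre-activations at $z$ exceed $k^{-2}$ in absolute value. As they are $O(1)$-Lipschitz, the two points typically have the same activation pattern, and then
$$r(z+k^{-3}\zeta)=r(z)+k^{-3}\nabla r(z)\cdot\zeta .$$
If $|\nabla r(z)|>k^4$, the right side lies in $[-1,1]$ with probability at most $1/k$ over $\zeta$. Hence $\mathcal Z=\{z:|\nabla r(z)|\le k^4\}$ has probability at least $0.38$.

*Part 2: gradients of few units are linearly independent.* We claim that there are $c',c''>0$ such that, typically, for every set $U$ of at most $c'k$ units and all coefficients $\lambda_u$,
$$\Big|\sum_{u\in U}\lambda_u\nabla t_u(z)\Big|\ge c''\max_{u\in U\text{ top}}|\lambda_u| . \tag{7}$$

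By (3) and (5), in each layer, typically $\sum_iK(\hat t_i)w_iw_i^T\succeq\frac14(\text{width})\,I$. So the active rows of each weight matrix have smallest singular value of the order of the square root of the width. By the chain rule, the Jacobian $\mathcal J$ of $h$ at $z$ typically satisfies $\mathcal J^T\mathcal J\succeq(c/k)I_k$.

Condition on $z$ and the earlier layers. The top gradients $\mathcal J^Tw_i$ are independent Gaussian vectors with covariance $\mathcal J^T\mathcal J$. Fix $U$ with $|U|\le k/16$, and project orthogonally to the gradients of its earlier units. At least $k/2$ dimensions remain. With probability at least $1-2e^{-k/32}$, the projected top gradients in $U$ have smallest singular value at least $c''=\sqrt c/5$. For small $c'$, there are at most $(2e\Gamma/c')^{c'k}\le e^{k/64}$ sets $U$. A union bound proves (7).

*Part 3: a correlated pair.* Let $z^*=z\cos\varphi+\zeta\sin\varphi$ for a small constant $\varphi>0$. A unit *flips* if it is active at exactly one of $z,z^*$.

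Typically, the inputs of each layer at $z$ and $z^*$ have norms $1+o(1)$ and distance $O(\varphi)$. Given these inputs, the units flip independently with probability $O(\varphi)$. We fix $\varphi$ so small that typically at most $c'k$ units flip.

The distances are also typically at least $c\varphi$. Indeed, $\sigma(s)-\sigma(-s)=s$ and the symmetry of $w$ imply
$$\mathbb E_w(\sigma(w\cdot h)-\sigma(w\cdot h^*))^2\ge\tfrac14|h-h^*|^2 ,$$
and Chebyshev's inequality applies layer by layer.

Let $\chi(s,s^*)=1-\min\{1,\sigma(s),\sigma(-s^*)\}$. This function is Lipschitz, takes values in $[0,1]$, and equals one when there is no flip. For typical pairs, $\mathbb E_w\chi(w\cdot h,w\cdot h^*)\le1-c$. Choose a constant $m$ with $(1-c)^m\le0.05$.

For a set $I$ of $m$ top units, consider
$$\mathbb E\prod_{i\in I}\chi(t_i(z),t_i(z^*)).$$
As a function of $W$, it has mean at most $0.05+o(1)$ and is $O(k^{-1/2})$-Lipschitz by (2). Concentration and a union bound show that, whp, for every such $I$,
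$$\mathbb P(\text{no unit of }I\text{ flips})\le0.1. \tag{8}$$
The same argument, with a Lipschitz majorant of the indicator of a quadrant, shows that whp
$$\mathbb P(t_i\le0,\ t_j\le0)\le0.3\qquad\text{for all top units }i\ne j. \tag{9}$$

*Part 4: conclusion.* The gradient of $r$ is a product of weight matrices and diagonal activation matrices. Replace the activation matrices at $z$ by those at $z^*$, one layer at a time from the top. This gives
$$\nabla r(z)-\nabla r(z^*)=\sum_{u\text{ flips}}\lambda_u\nabla t_u(z),\qquad\lambda_i=\pm a_i\text{ for top units}.$$

Let $I=\{i:|a_i|\ge k^5\}$, and suppose $|I|\ge m$. The points $z,z^*$ are conditionally independent and identically distributed given a common Gaussian component. So both lie in $\mathcal Z$ with probability at least $0.38^2>0.14$. By (8), with positive probability the pair is also typical and some unit of $I$ flips. Then (7) gives $2k^4\ge c''k^5$, which is false for large $k$. Hence $|I|<m$.

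Now write $\nabla r(z)=\sum_ia_i\mathbf 1\{t_i>0\}\nabla t_i(z)$. The terms outside $I$ have total norm $O(k^{5.5})$. For typical $z\in\mathcal Z$, (7) with $U=I$ therefore forces every unit with $|a_i|>k^7$ to be inactive. If there were two such units, both would be inactive with probability at least $0.38-o(1)$. This contradicts (9). ∎

### A.4 Proof of Theorem 3 and Corollary 4

We work on the event that all lemmas hold in all layers. Given its input, each pre-activation is Gaussian. So whp every entry of every $T_l$ also exceeds $k^{-\omega-2}$ in absolute value.

For $l<L$, let $D_l$ have diagonal entries $\mu/\widehat{\mathbb E}x_{l,i}$. These are $1+o(1)$ by (G) and (S). We proceed by downward induction on $l$. Suppose we hold $Y_l$ with
$$\|Y_l-P_lD_lX_l\|_F\le\delta_l$$
and with the same support as $P_lD_lX_l$. Here $\delta_l\le k^{-C}$ for a large $C$. This is true for $Y_L=X_L$, with any $\delta_L>0$.

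Step 2 commutes with row permutations, so Lemma 10 returns $\widetilde T_l$ with error $O(\delta_l)$. If $l=1$, we stop.

Otherwise, $P_lD_lT_l\Pi_N=AX_{l-1}\Pi_N$ for an injective $A$ with singular values of order one. By Lemma 7 and (S), the nonzero singular values of this product are of order $\sqrt N$. A singular value decomposition of $\widetilde T_l\Pi_N$ therefore gives the whitened samples $\tilde y_j$ of layer $l-1$, up to a rotation and an error $k^{O(1)}\delta_l$. This perturbation is absorbed by the $o(1)$ terms in Lemma 11 and in the bound on $|S\triangle O|$. We now perform three operations.

1. **List.** Apply Lemma 12, with a sufficiently small constant accuracy, to the two empirical cumulant tensors. Normalize all nonzero vectors $\alpha p+\beta p'$, with $p,p'$ taken from the two lists. By Lemma 11, whp every $v_i$ is within the radius $\eta$ of Lemma 13 of some candidate.

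2. **Round.** Solve (1) for each candidate. The perturbation changes the objective at $(a,b)$ by at most $k^{O(1)}\delta_l|a|$. By the linear growth in Lemma 13, the outputs include a multiple of each row of $X_{l-1}$, with error $k^{O(1)}\delta_l$.

3. **Test.** Scale each output to empirical variance one. Keep it if it is at most $\delta'=k^C\delta_l$ in absolute value on at least $0.4N$ samples, where $C$ covers the errors above. By (G), the approximations of true rows pass.

Consider any output that passes. By Lemma 14, rescaled, it equals $a_ix_i+b$ on all samples, up to an error $k^{O(1)}\delta'$, for some $i$. Unit variance forces $|a_i|$ to be of order one. So $x_i$ lies in an interval of length $o(1)$ on the $0.4N$ tested samples. By (G), one of those samples has $x_i=0$. Hence $|b|\le k^{O(1)}\delta'$.

Rescale the accepted outputs to have empirical mean $\mu$. Each is then within $k^{O(1)}\delta_l$ of a row of $D_{l-1}X_{l-1}$, and every row occurs. Distinct rows are at distance $\gtrsim\sqrt N$ by Lemma 7, so we can keep one output per row. Setting entries below $\frac12k^{-\omega-2}$ to zero restores the exact support. This produces $Y_{l-1}$ with $\delta_{l-1}=k^{O(1)}\delta_l$.

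There are $O(1)$ layers. Taking $\delta_L=\varepsilon k^{-C}$ for a sufficiently large $C$ proves Theorem 3.

For Corollary 4, run the algorithm with accuracy $\varepsilon k^{-C}$. For $l\ge2$, the columns of $P_lD_lT_l$ are an affine function of the columns of $\sigma(P_{l-1}D_{l-1}T_{l-1})$. Least squares recovers this function, and the regression has polynomially bounded condition number by Lemma 7 and (S).

For the first layer, let $\widetilde Z$ be $\sqrt N$ times the matrix whose rows are the top $k$ right singular vectors of $\widetilde T_1$. Use the weights $\widetilde T_1\widetilde Z^T/N$. Up to the working precision, $Z=R\widetilde Z$ with $RR^T=ZZ^T/N$. Whp $\|ZZ^T/N-I\|\lesssim\sqrt{k/N}$. Composing the recovered layers gives both displayed bounds.

Finally, $G$ is $O(1)$-Lipschitz, and the Wasserstein distance between $\mathcal N(0,RR^T)$ and $\mathcal N(0,I)$ is at most $\|(RR^T)^{1/2}-I\|_F\lesssim k/\sqrt N$. This gives the bound on the output laws. ∎

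## B Extension to networks without centering

Theorem 3 does not cover bias-free networks with more than one layer. In such networks, the input of the second layer has a mean of the same order as its norm. The pre-activations then acquire random offsets, the largest of which are of order $\sqrt{\log k}$. Some units are active on only a polynomially small fraction of the inputs, and others are almost linear.

Consequently, (G) and the constant lower bound in Lemma 7 no longer hold, and weak directions need not be visible to the initialization in Lemma 8. A possible approach is to recover the balanced units first and the extreme ones afterwards. We have not proved that this works.
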